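# Identifying Weak Local Factors Through Sparsity: the thresholded ℓ₁-rotation criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor loadings are determined only up to rotation. Existing theory for the ℓ₁-rotation criterion recovers a sparse loading vector, as a local minimum, at rate $n^{-1/4}$. It requires a factor that affects a fixed share of the $n$ outcomes and a $\sqrt n$-consistent initial estimate. We remove both requirements. Consider an approximate factor model with $T$ periods, a fixed number of factors and bounded loadings. Suppose that a factor affects $s$ outcomes, that no combination of the loading vectors is weaker in order of magnitude, and that an ℓ₁ margin of order $s$ is carried by $O(s)$ outcomes. If $s\to\infty$ and $\log n/T\to0$, a thresholded criterion has a local minimum with entrywise error $O_p(\sqrt{\log n/T}+1/s)$. This rate is minimax optimal. In a two-factor example, the original criterion fails once $s$ falls below an explicit constant times $n/\sqrt T$.

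## 1 Introduction

The data in a factor model reveal at most the span of the loading vectors. Interpreting a factor requires singling out one vector in that span. Freyaldenhoven (2023) does so for local factors, which affect only some of the outcomes, by minimizing the ℓ₁-norm over vectors of fixed Euclidean length.

His main result, Theorem 3, places a local minimum within $O_p(n^{-1/4})$ of the true loading vector. It assumes that the number $s$ of affected outcomes is proportional to $n$, that the loading space is estimated at rate $n^{-1/2}$, and that an identification margin $\gamma$ is at least of order $n^{3/4}$. The first condition excludes the sparsest factors, such as one confined to a small industry. The second in effect requires $T$ to be at least of order $n$.

We soft-threshold each candidate vector before evaluating the criterion and obtain four results.

1. **A finite-sample bound (Theorem 1).** It has absolute constants, allows any $s$ and any number of factors, and needs no lower bound on individual nonzero loadings. It covers the original criterion, for which it gives the earlier rate under a restriction on constants that we show cannot be dropped. In the earlier setting it also lowers the required margin to $\gamma\gg\sqrt n$ and the error to order $n^{-1/2}$, provided the inactive loadings are at the noise level and $O(\gamma)$ outcomes carry the margin.
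2. **Factors of any diverging size (Theorem 2).** This is our main result. Under the conditions in the abstract, and with a new initial estimator, the error is $O_p(\sqrt{\log n/T}+1/s)$. The factors may be correlated, global factors may be present, and the errors may be weakly cross-correlated.
3. **Optimality (Theorem 3).** No estimator has a better rate. In particular, both $s\to\infty$ and $\log n/T\to0$ are necessary.
4. **The need for thresholding (Theorem 4).** In a Gaussian example with two correlated factors, we find the exact point, of order $n/\sqrt T$, at which the ℓ₁-rotation of principal components breaks down.

Like the earlier theorem, ours identify a loading vector as a *local* minimum. When the margin is of order $s$, we also construct from the data a list of bounded length that contains a rate-optimal estimate. Our assumptions do not always determine a unique vector.

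**Related literature.** Rohe and Zeng (2023) and Bing et al. (2023) analyze Varimax under distributional assumptions on the loadings. Liu et al. (2023) study $L^p$ rotations with a fixed number of outcomes. Cui et al. (2026) obtain oracle inference from a folded concave criterion. They assume conditionally independent outcomes and, for each factor, enough outcomes that load on it alone. Bing et al. (2020) obtain nearly minimax rates even for very small groups, given two such pure outcomes per factor and independent errors. We need neither pure outcomes nor independent errors, but we do not provide distribution theory.

Weak factors are studied by Freyaldenhoven (2022), Bai and Ng (2023) and Fan et al. (2024), whose results concern the number of factors or the loadings up to rotation. Uematsu and Yamagata (2023) estimate sparse weak loadings under the orthogonality normalization of principal components. Wei and Zhang (2024) approximately recover supports when $s$ is of larger order than both $\sqrt n$ and $n/\sqrt T$. We know of no earlier rate-optimal recovery of individual weak loading vectors that dispenses with both orthogonality and pure outcomes.

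All proofs are in the Appendix.

## 2 Preliminaries

We observe
$$X_t=\Lambda^*F_t+e_t,\qquad t=1,\dots,T,$$
where $\Lambda^*$ is a nonrandom $n\times r$ matrix of known rank $r\ge2$ with column span $\mathcal V$. Fix a column $k$. Its scale is not identified, so our target is
$$\lambda=\lambda^*_{\bullet k}/\|\lambda^*_{\bullet k}\|_\infty .$$

For $x\in\mathbb R^n$, the vector $x^{\mathcal A}$ agrees with $x$ on the set $\mathcal A$ and is zero elsewhere. We write $\|x\|_{(m)}$ for the sum of the $m$ largest values of $|x_i|$, so that $\|x\|_{(n)}=\|x\|_1$. Further, $\mathbf 1_{\mathcal A}$ is the indicator vector of $\mathcal A$, $\iota_j$ is the $j$th unit vector, $a_+=\max(a,0)$ and $\operatorname{sgn}(0)=1$. Matrix norms are spectral norms.

Comparisons with Freyaldenhoven (2023) refer to the May 2023 version. We read its assumptions as they are used in its Online Appendix H.

## 3 Intuition

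### 3.1 A Stylized Example

Let $\mathcal A_1$ and $\mathcal A_2$ be disjoint sets of $s$ outcomes, and let
$$\Lambda^*=(\mathbf 1_{\mathcal A_1},\mathbf 1_{\mathcal A_2}),\qquad F_t\sim N(0,\Sigma_F),\qquad \Sigma_F=\begin{pmatrix}1&\psi\\ \psi&1\end{pmatrix},\qquad e_t\sim N(0,I_n).\tag{1}$$
Here $0<\psi<1$, and all the vectors $F_t$ and $e_t$ are independent.

The vector $\Lambda^*u$ has ℓ₁-norm $s\|u\|_1$. Its least squares estimate carries noise in all $n$ entries, with ℓ₁-norm of order $(n/\sqrt T)(u'\Sigma_F^{-1}u)^{1/2}$. When $s$ is small, the criterion therefore selects the least noisy direction instead of the sparsest one. Theorem 4 makes this precise.

### 3.2 The Criterion and Its Connection to Existing Ones

For $\tau\in[0,1)$ and $x\ne0$, define
$$S_\tau(x)_i=\operatorname{sgn}(x_i)\big(|x_i|-\tau\|x\|_\infty\big)_+,\qquad Q_\tau(x)=\frac{\|S_\tau(x)\|_1}{\|S_\tau(x)\|_2}.$$
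Given an $n\times r$ initial estimate $\Lambda^0$, we consider
$$\min_{R\in\mathbb R^r,\ R'R=1}Q_\tau(\Lambda^0R).\tag{2}$$
The function $Q_\tau$ is continuous and scale invariant. We call any nonzero multiple of $\Lambda^0R$ a local minimum if $R$ is one. With $\tau=0$ and $\Lambda^{0\prime}\Lambda^0/n=I$, problem (2) is the ℓ₁-rotation criterion.

The numerator of $Q_\tau$ is the ε-insensitive loss of Vapnik (1995). Soft-thresholding has been combined with rotation in algorithms by Hu et al. (2014), Qu et al. (2014) and Chen and Rohe (2020). Here we threshold both norms. Entries that are pure noise then affect neither of them, however many there are.

## 4 Identification

### 4.1 A Finite-Sample Bound

**Assumption 1.** There are a set $\mathcal A$ of $s\ge1$ outcomes and a $\kappa\in(0,1]$ such that $\|\lambda^{\mathcal A}\|_2^2\ge\kappa s$.

This bounds the active loadings from below on average only. Define
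$$\mathcal U=\{v\in\mathcal V:v'\lambda^{\mathcal A}=0\},\qquad \beta(v)=\Big|\sum_{i\in\mathcal A}\operatorname{sgn}(\lambda_i)v_i\Big|.$$

**Assumption 2.** For some $m\in\{1,\dots,n\}$ and $\gamma\in(0,s]$,
$$\|v^{\mathcal A^c}\|_{(m)}-\beta(v)\ge\gamma\|v\|_\infty\qquad\text{for all }v\in\mathcal U .$$

With $m=n$, this is essentially the margin condition of Freyaldenhoven (2023); see Lemma 2. Related conditions appear in dictionary learning (Gribonval and Schnass 2010). The new parameter $m$ counts the outcomes needed to produce the margin. Which outcomes these are may depend on $v$.

**Assumption 3.** There is a linear map $x\mapsto\hat x$ from $\mathcal V$ onto the span of $\Lambda^0$ such that $|\hat x_i-x_i|\le\eta_i\|x\|_\infty$ for all $i$ and $x$, where $0\le\eta_i\le1/2$.

To measure departures from a clean split into large and small loadings, let
$$d_i=\begin{cases}(2\tau+\eta_i-|\lambda_i|)_+&i\in\mathcal A,\\ (|\lambda_i|+\eta_i-\tau/2)_+&i\notin\mathcal A.\end{cases}$$
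Finally, put
$$D=\tau m+\sum_{i=1}^nd_i,\qquad N=\sum_{i\in\mathcal A}(\tau+\eta_i),\qquad \rho=\frac{\kappa\gamma}{200s},\qquad \epsilon_*=\frac{40D}{\kappa\gamma}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $N\le\rho s$ and $\epsilon_*<\rho$. Let $x=\hat\lambda+\hat v$, where $v\in\mathcal U$, $\|v\|_\infty\le\rho$ and $Q_\tau(x)\le Q_\tau(\hat\lambda)$. Then*
$$\|v\|_\infty\le\epsilon_*,\qquad |x_i-\lambda_i|\le\epsilon_*+2\eta_i\ \text{ for all }i,\qquad \|S_\tau(x)-\lambda^{\mathcal A}\|_1\le2N+5s\epsilon_* .$$
*At least one such $x$ is a local minimum of (2).*

Neither $n$ nor $r$ appears explicitly. An inactive outcome with $|\lambda_i|+\eta_i\le\tau/2$ has $d_i=0$, which is why the theorem applies to weak factors.

### 4.2 Strong Factors

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $s\asymp n$ and $\kappa$ bounded away from zero. Suppose Assumption 3 holds with probability tending to one, with $\max_i\eta_i=O_p(n^{-1/2})$.*

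*(a) Let $\tau=0$, $\|\lambda^{\mathcal A^c}\|_1=O(\sqrt n)$ and $\gamma\ge cn^{3/4}$ for some $c>0$. Outside an event of vanishing probability, whenever*
$$8000\,sD<\kappa^2\gamma^2,\tag{3}$$
*there is a local minimum $x$ with $\|x-\lambda\|_\infty=O_p(\sqrt n/\gamma)$. If $\gamma/n^{3/4}\to\infty$, then (3) holds with probability tending to one.*

*(b) Let $\min_{i\in\mathcal A}|\lambda_i|$ be bounded away from zero, $\|\lambda^{\mathcal A^c}\|_\infty=O(n^{-1/2})$, $m=O(\gamma)$ and $\gamma/\sqrt n\to\infty$. For every $q<1$ there are constants $K,C$ such that the following holds for $\tau=K/\sqrt n$ and large $n$. With probability at least $q$, some local minimum $x$ has $\|x-\lambda\|_\infty\le C/\sqrt n$.*

By Lemma 2, part (a) with $\gamma\asymp n^{3/4}$ gives Theorem 3 of Freyaldenhoven (2023) after rescaling, subject to (3). That theorem does not link the margin constant to the constant in $O(\sqrt n)$. The next example shows that some link is needed.

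**Example 1.** Let $s$ be even and let $m=n-s\asymp n^{3/4}$. Let $g$ equal $1$ off $\mathcal A$ and take the values $\pm1$ equally often on $\mathcal A$. Take the loading vectors $g$ and
$$\lambda=\mathbf 1_{\mathcal A}+b\mathbf 1_{\mathcal A^c},\qquad b=2m/s,$$
and suppose there is no estimation error. Then $\kappa=1$ and $\gamma=m$. At $\tau=0$ we have $D=\|\lambda^{\mathcal A^c}\|_1=2\gamma^2/s=O(\sqrt n)$. For $|w|<1$,
$$Q_0(\lambda+wg)=\frac{s+m|w+b|}{\{s(1+w^2)+m(w+b)^2\}^{1/2}}.$$
Along a great circle, the ℓ₁-norm is a positive sinusoid between kinks, and hence strictly concave there. The only candidate for a local minimum is thus $w=-b$. At that point the left derivative of $\log Q_0$ is $b/(1+b^2)-b/2$, which is positive once $b<1$. So there is no local minimum with $|w|<1$, and (3) is sharp up to its constant.

The rate in part (a) cannot be improved either. Take instead $b=m/(4s)$. The vectors $\mathbf 1_{\mathcal A}$ and $\mathbf 1_{\mathcal A}+bg$ span the same space together with $g$, so they can generate the same data. Both have margin of order $n^{3/4}$ and inactive mass $O(\sqrt n)$, yet they differ by order $n^{-1/4}$. The faster rate in part (b) therefore requires additional conditions.

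### 4.3 Weak Factors

We now replace Assumption 3 by conditions on the model. Let $\hat\Sigma=T^{-1}\sum_tX_tX_t'$ and $\Sigma=E\hat\Sigma$. From here on, $r$ and $M\ge1$ are fixed and $n\to\infty$.

**Assumption 4.** For some integer $h\in[1,n]$:

(a) The second moments $\Sigma_F$ and $\Sigma_e$ of $F_t$ and $e_t$ do not depend on $t$, and $EF_te_t'=0$. The eigenvalues of $\Sigma_F$ lie in $[1/M,M]$. The rows of $\Lambda^*$ have Euclidean norm at most $M$, and $\max_i\sum_j|\Sigma_{e,ij}|\le M$.

(b) $\|\Lambda^*u\|_{(h)}\ge h\|u\|_2/M$ for all $u\in\mathbb R^r$.

(c) With probability tending to one, $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le M\sqrt{\log n/T}$.

Part (b) says that every combination of loading vectors is sizable on a number of outcomes of order at least $h$. Individual factors may be far stronger. Part (c) is the only restriction on serial dependence. For independent, uniformly sub-Gaussian observations with $\log n\le T$, it follows for large $M$ from Bernstein's inequality and a union bound. Write
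$$\zeta=\sqrt{\frac{\log n}{T}}+\frac1h .$$

The consistency theory for principal components in Bai and Ng (2023) assumes $hT/n\to\infty$. We avoid this condition with a different initial estimate. Set $\Omega_0=\hat\Sigma$, and for $l=1,\dots,r$:

1. Select a column of $\Omega_{l-1}$ with the largest norm $\|\cdot\|_{(h)}$.
2. At the $h$ largest absolute entries of that column, let $w_l$ equal the sign of the entry divided by $h$. Set $w_l$ to zero elsewhere.
3. Put $\omega_l=w_l'\Omega_{l-1}w_l$ and $\Omega_l=\Omega_{l-1}-\Omega_{l-1}w_lw_l'\Omega_{l-1}/\omega_l$.

The estimate is
$$\Lambda^0=\hat\Sigma\,(w_1,\dots,w_r),\tag{4}$$
defined arbitrarily if some $\omega_l$ vanishes. This is a variant of the pivoted Cholesky algorithm (Harbrecht et al. 2012) that pivots on averages of $h$ outcomes. Using diversified averages to remove idiosyncratic noise follows Fan and Liao (2022).

**Proposition 1.** *There are constants $c_0>0$ and $K_0\ge1$, depending only on $(M,r)$, with the following property. If Assumptions 4(a) and 4(b) hold and $\zeta\le c_0$, then on the event in 4(c) the estimate (4) satisfies Assumption 3 with $\eta_i=K_0\zeta$.*

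**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold with $\kappa\ge1/M$, $m\le M\gamma$ and $\zeta s/\gamma\to0$. Use the estimate (4) and $\tau=K\zeta$ for a fixed $K\ge4K_0$. Suppose that*
$$\sum_{i\notin\mathcal A}(|\lambda_i|-\tau/4)_++\sum_{i\in\mathcal A}(3\tau-|\lambda_i|)_+=O(\gamma\tau).\tag{5}$$
*Then there is a constant $C$ such that the following hold with probability tending to one.*

*(a) Problem (2) has a local minimum $\bar\lambda$ with $\|\bar\lambda\|_\infty=1$ and*
$$\|\bar\lambda-\lambda\|_\infty\le C\zeta,\qquad \frac1s\|S_\tau(\bar\lambda)-\lambda^{\mathcal A}\|_1\le C\zeta .\tag{6}$$

*(b) Suppose also that $\gamma\ge s/M$, and let $c_1=1/(4000M^3)$. For every $p$ with $\|p-\lambda\|_\infty\le c_1$, every minimizer of $Q_\tau$ over*
$$\{x\in\operatorname{span}\Lambda^0:\|x-p\|_\infty\le2c_1\}$$
*satisfies (6) once scaled to unit sup-norm. Without knowing such a $p$, one can construct from $\Lambda^0$ and $\tau$ a list of at most $(1+4/c_1)^r$ vectors, one of which satisfies (6).*

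The leading case is $h\asymp m\asymp\gamma\asymp s$. Condition (5) then holds whenever the inactive loadings are at most $\zeta$ in absolute value, and in particular under exact sparsity. The growth conditions reduce to
$$s\to\infty,\qquad \log n/T\to0 .$$
The second bound in (6) sums the error over all $n$ outcomes but divides it only by $s$. The tuning uses $M$ and $h$. An $h$ that is too small still satisfies Assumption 4(b), because $\|x\|_{(h)}/h$ is nonincreasing in $h$.

**Example 2 (a weak factor among stronger ones).** Let $\lambda$ satisfy Assumption 1 and vanish off $\mathcal A$. Suppose the matrix $\Lambda_-$ of the remaining columns has row norms at most $M$. Suppose also that $\|\Lambda_-u\|_{(m)}\ge m\|u\|_2/M$ for all $u$, where $m=\lceil5M^2s/\kappa\rceil\le n$.

If $v=\theta\lambda+\Lambda_-u\in\mathcal U$, then $|\theta|\le M\|u\|_2/\kappa$, so $\|v\|_\infty\le2M\|u\|_2/\kappa$. Hence
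$$\|v^{\mathcal A^c}\|_{(m)}\ge(m/M-sM)\|u\|_2\ge2s\|v\|_\infty .$$
Since $\beta(v)\le s\|v\|_\infty$, Assumption 2 holds with $\gamma=s$. No condition on signs or overlap is needed, and every outcome in $\mathcal A$ may load on every factor.

**Example 3 (why a list is needed).** Take three blocks of $s/2$ outcomes and the vectors with block values $(1,0,1)$, $(0,1,1)$ and $(1,-1,0)$. Each satisfies Assumption 2 with $\beta\equiv0$ on $\mathcal U$ and $m=\gamma=s/2$. Any two span the same space. Because the factors may be correlated, the data cannot reveal which two are the loading vectors.

## 5 Sharpness

Let $\mathcal P$ be the class of two-factor models with i.i.d. centered Gaussian $(F_t,e_t)$ that satisfy Assumptions 1, 2, 4(a) and 4(b) with
$$h=m=\gamma=s,\qquad \kappa=1/4,\qquad M=4,\qquad \|\lambda^{\mathcal A^c}\|_\infty\le\zeta .$$
When $\zeta\to0$, Theorem 2 applies to this class with a larger $M$.

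**Theorem 3.** *Let $n\ge20$ and $2\le s\le n/2$. Every estimator $\tilde\lambda$ satisfies*
$$\sup_{P\in\mathcal P}P\Big(\|\tilde\lambda-\lambda\|_\infty\ge\tfrac1{16}\min\{\zeta,1\}\Big)\ge\frac12 .$$
*This remains true if the estimator is given $\mathcal A$ and is told that $\|\lambda-\mathbf 1_{\mathcal A}\|_\infty\le\zeta$.*

The lower bound thus applies even to estimators that are given the point $p$ of Theorem 2(b). The term $1/s$ persists with infinitely many periods, because a small change in one loading can be absorbed into $\Sigma_e$. Agarwal et al. (2012) use a similar non-identification argument for matrix decompositions.

Our last result returns to the original criterion.

**Theorem 4.** *In model (1), let $\Lambda^0$ be the principal component estimate and let $\tau=0$. Suppose $T\le n$, $T\to\infty$, $sT/n\to\infty$ and $s\sqrt T/n\to\alpha\in[0,\infty)$. Define*
$$\alpha^*=\sqrt{\frac2\pi}\,\frac{\psi}{\sqrt{1-\psi^2}} .$$

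*(a) If $\alpha>\alpha^*$, then for $k=1,2$ some local minimum makes an angle $o_p(1)$ with $\lambda^*_{\bullet k}$.*

*(b) If $\alpha<\alpha^*$, there is a $c>0$ such that, with probability tending to one, every local minimum makes an angle of at least $c$ with each of $\pm\lambda^*_{\bullet1}$ and $\pm\lambda^*_{\bullet2}$.*

*(c) If $\alpha=0$, all local minima lie within an angle $o_p(1)$ of the set $\{\pm\lambda^*_{\bullet1}\pm\lambda^*_{\bullet2}\}$.*

For $T=n$, the original criterion therefore breaks down at $s\approx\alpha^*\sqrt n$, although the loading space is still estimated consistently. In the same model, Theorem 2 gives consistency for every $s\to\infty$.

## 6 Conclusion

Under an ℓ₁ margin condition, sparsity locally identifies a loading vector even when the factor affects a slowly growing number of outcomes and the panel is short. The original criterion can fail in this setting because noise accumulates over the unaffected outcomes. Thresholding removes that noise and attains the minimax rate. Data-driven tuning and inference for weak loading vectors remain open.

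## A Mathematical Appendix

### A.1 Proofs

**Proof of Theorem 1.** The hypotheses imply $\tau\le\rho\le1/200$, $N\le\kappa s/200$ and $D\le s/8000$. Put
$$\epsilon=\|v\|_\infty,\qquad y=S_\tau(x),\qquad y^0=S_\tau(\hat\lambda),\qquad Z=\|y^{\mathcal A^c}\|_1-\beta(v).$$
By Lemma 1(i) and the inequality $(y_i^0)^2\ge\lambda_i^2-2|y_i^0-\lambda_i|$,
$$\|y^0\|_1\le s+2N+D\le2s,\qquad \|y^0\|_2^2\ge\kappa s-4N\ge\kappa s/2 .$$
Now use $Q_\tau(x)\le Q_\tau(\hat\lambda)$, followed by $a-b\le(a^2-b^2)/(2b)$ for $b>0$:
$$\|y\|_1-\|y^0\|_1\le\frac{\|y^0\|_1}{\|y^0\|_2}\big(\|y\|_2-\|y^0\|_2\big)\le\frac2\kappa\big(\|y\|_2^2-\|y^0\|_2^2\big)_+ .$$
Inserting parts (iii) and (iv) of Lemma 1, and using $\kappa\le1$, gives
$$\Big(1-\frac{6\epsilon}\kappa\Big)Z\le\frac{26N\epsilon+24s\epsilon^2+8D}{\kappa}.$$
The factor multiplying $Z$ is at least $1/2$, and the right side is nonnegative. Both $N$ and $s\epsilon$ are at most $\rho s=\kappa\gamma/200$. Therefore
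$$Z\le\frac{52N\epsilon+48s\epsilon^2+16D}\kappa\le\frac{\gamma\epsilon}2+\frac{16D}\kappa .\tag{7}$$
Combining (7) with Lemma 1(ii) yields $\gamma\epsilon/2\le20D/\kappa$, that is, $\epsilon\le\epsilon_*$. It follows that
$$|x_i-\lambda_i|\le\epsilon+\eta_i(1+\epsilon)\le\epsilon_*+2\eta_i .$$

Next, (7) gives $Z\le\gamma\epsilon_*\le s\epsilon_*$, so $\|y^{\mathcal A^c}\|_1=Z+\beta(v)\le2s\epsilon_*$. Lemma 1(i) gives $\sum_{i\in\mathcal A}|y_i-\lambda_i|\le3s\epsilon_*+2N$. Adding the two proves the third bound.

Finally, minimize the continuous function $v\mapsto Q_\tau(\hat\lambda+\hat v)$ over the compact set $\{v\in\mathcal U:\|v\|_\infty\le\rho\}$. This set contains $0$, so by the above any minimizer has $\|v\|_\infty\le\epsilon_*<\rho$. We have $\mathcal V=\mathbb R\lambda\oplus\mathcal U$, and $x\mapsto\hat x$ is an isomorphism because $\eta_i\le1/2$. The positive multiples of the vectors $\hat\lambda+\hat v$ with $\|v\|_\infty<\rho$ therefore form an open subset of the span of $\Lambda^0$. By scale invariance, the minimizer is a local minimum of (2). ∎

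**Proof of Corollary 1.** In part (a), $D\le\|\lambda^{\mathcal A^c}\|_1+\sum_i\eta_i=O_p(\sqrt n)$ and $N=O_p(\sqrt n)=o_p(\gamma)$. Condition (3) is equivalent to $\epsilon_*<\rho$. Theorem 1 gives the rate, since $\gamma\le n$ implies $\max_i\eta_i=O_p(\sqrt n/\gamma)$. The last claim follows from $sD=O_p(n^{3/2})$.

In part (b), choose $K$ so that, for large $n$ and with probability at least $q$, Assumption 3 holds and $\|\lambda^{\mathcal A^c}\|_\infty+\max_i\eta_i\le\tau/2$. On this event, and for large $n$, every $d_i$ is zero. Thus $\epsilon_*$ and $N/s$ are $O(n^{-1/2})$, while $\rho\sqrt n\to\infty$. Theorem 1 applies. ∎

**Proof of Proposition 1.** Throughout, $C$ denotes constants that depend only on $(M,r)$, and $\zeta\le c_0\le1$. Put
$$L=\Lambda^*\Sigma_F^{1/2},\qquad \Delta=\hat\Sigma-LL'=\Sigma_e+(\hat\Sigma-\Sigma),\qquad \mathcal W=\{w:\|w\|_1\le1,\ \|w\|_\infty\le1/h\}.$$
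The entries of $\hat\Sigma$ are bounded by $B=M^3+2M$. Simultaneously for all $w,\tilde w\in\mathcal W$,
$$\|\Delta w\|_\infty\le M\zeta,\qquad |\tilde w'\Delta w|\le M\zeta .\tag{8}$$
In particular, (8) holds for weights chosen from the data. Since $\max_{w\in\mathcal W}w'x=\|x\|_{(h)}/h$, Assumption 4 also gives
$$\|Lu\|_\infty\ge\max_{w\in\mathcal W}w'Lu\ge b\|u\|_2,\qquad b=M^{-3/2}.\tag{9}$$

We show by induction that $\omega_l\ge b^4/(4B)$ for $l\le r$. Suppose this holds before step $l$. Let $W=(w_1,\dots,w_{l-1})$ and $G=W'\hat\Sigma W$; for $l=1$, terms involving $W$ are absent. The recursion forms successive Schur complements, so
$$\det G=\omega_1\cdots\omega_{l-1},\qquad \Omega_{l-1}=\hat\Sigma-\hat\Sigma WG^{-1}W'\hat\Sigma,\qquad 0\preceq\Omega_{l-1}\preceq\hat\Sigma .$$
The entries of $G$ are bounded by $B$ and its determinant is bounded below. Hence $\|G^{-1}\|\le C$.

Because $l-1<r$, there is a unit vector $u$ with $W'Lu=0$. By (9), some $w\in\mathcal W$ has $w'Lu\ge b$. Let $q=G^{-1}W'\hat\Sigma w$ and $z=w-Wq$. Then $\|q\|_1\le C$ and $z'Lu=w'Lu$. By (8), for small enough $c_0$,
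$$w'\Omega_{l-1}w=z'\hat\Sigma z\ge(z'Lu)^2-(1+\|q\|_1)^2M\zeta\ge b^2/2 .$$
As $\|w\|_1\le1$, some column $j$ satisfies $|w'\Omega_{l-1}\iota_j|\ge b^2/2$. The selected column $j_*$ therefore satisfies
$$w_l'\Omega_{l-1}\iota_{j_*}=\|\Omega_{l-1}\iota_{j_*}\|_{(h)}/h\ge b^2/2 .$$
The diagonal entries of $\Omega_{l-1}$ are at most $B$. The Cauchy–Schwarz inequality for $\Omega_{l-1}$ thus gives $\omega_lB\ge b^4/4$, which completes the induction.

Now let $W=(w_1,\dots,w_r)$ and $H=L'W$. The same determinant argument gives $\|(W'\hat\Sigma W)^{-1}\|\le C$. We have $H'H=W'\hat\Sigma W-W'\Delta W$ and $\|W'\Delta W\|\le rM\zeta$. For small $c_0$, the square matrix $H$ is therefore invertible with $\|H^{-1}\|\le C$.

For $x=Lu$, define
$$\hat x=\Lambda^0H^{-1}u=x+\Delta WH^{-1}u .$$
By (8) and (9), $\|\hat x-x\|_\infty\le C\zeta\|u\|_2\le K_0\zeta\|x\|_\infty$. It remains only to decrease $c_0$ so that $K_0c_0\le1/2$. ∎

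**Proof of Theorem 2.** Since $\gamma\le s$, we have $\zeta\to0$. Work on the event in Assumption 4(c), with $n$ large.

**Part (a).** Proposition 1 gives Assumption 3 with $\eta_i=\eta=K_0\zeta\le\tau/4$. Thus $\sum_id_i$ is at most the left side of (5), and $D=O(\gamma\tau)$. Consequently $\epsilon_*=O(\zeta)$ and $N/s=O(\zeta)$. On the other hand, $\rho\ge\gamma/(200Ms)$, so $\rho/\zeta\to\infty$.

Theorem 1 applies, and every $x$ that it covers satisfies (6). For such an $x$ we have $\|x\|_\infty=1+O(\zeta)$. Since $S_\tau$ is positively homogeneous and $\|\lambda^{\mathcal A}\|_1\le s$, the vector $x/\|x\|_\infty$ satisfies (6) with a larger constant.

**Part (b).** Take $n$ so large that $\eta\le c_1/4$. The feasible set is compact, excludes $0$ and contains $\hat\lambda$. Let $\hat z$, with $z\in\mathcal V$, be a minimizer. Then $Q_\tau(\hat z)\le Q_\tau(\hat\lambda)$. Also $\|\hat z-\lambda\|_\infty\le3c_1$ and $\|z\|_\infty\le2\|\hat z\|_\infty\le4$, so $\|z-\lambda\|_\infty\le5c_1$.

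Put $\theta=z'\lambda^{\mathcal A}/\|\lambda^{\mathcal A}\|_2^2$. By Assumption 1, $|\theta-1|\le5Mc_1\le1/2$. The vector $v=z/\theta-\lambda$ lies in $\mathcal U$, and
$$\|v\|_\infty\le20Mc_1=\frac1{200M^2}\le\rho .$$
Hence Theorem 1 covers $\hat z/\theta=\hat\lambda+\hat v$, and (6) follows as in part (a).

For the list, take a maximal $(c_1/2)$-separated subset of the sup-norm unit sphere in the $r$-dimensional span of $\Lambda^0$. By comparison of volumes, it has at most $(1+4/c_1)^r$ points. Use each point as $p$ and record one scaled minimizer. The vector $\hat\lambda/\|\hat\lambda\|_\infty$ is within $2\eta\le c_1/2$ of $\lambda$, so one of these points is within $c_1$ of $\lambda$. ∎

**Proof of Theorem 3.** Let $\mathcal A=\{1,\dots,s\}$, $\mathcal B=\{s+1,\dots,2s\}$ and $\Sigma_F=I_2$. For $\theta\in[0,1/2]$ with $\theta\le\zeta$, and for $j\in\{2,\dots,n\}$, consider
$$\Lambda^*=(\mathbf 1_{\mathcal A}-\theta\iota_j,\ \mathbf 1_{\mathcal B}).$$
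The first column has sup-norm one and lies within $\zeta$ of $\mathbf 1_{\mathcal A}$. It satisfies Assumption 1 with $\kappa=1/4$. The space $\mathcal U$ is spanned by $\mathbf 1_{\mathcal B}$, so Assumption 2 holds with $m=\gamma=s$. Using the rows in $\mathcal A$ if $|u_1|\ge|u_2|$, and those in $\mathcal B$ otherwise, we obtain
$$\|\Lambda^*u\|_{(s)}\ge s\|u\|_\infty/2\ge s\|u\|_2/4 .$$
These models thus belong to $\mathcal P$ whenever $\Sigma_e$ has absolute row sums at most $4$.

*Sampling error.* Take $\Sigma_e=I_n$ and $\theta=\frac12\min\{1,\sqrt{\log n/T}\}$. The $n-1$ targets are at mutual sup-distance $\theta$. Even if the factors are observed, each model has Kullback–Leibler divergence $T\theta^2/2\le(\log n)/8$ from the model with $\theta=0$. By Fano's inequality, under one of the models the error is at least $\theta/2$ with probability at least
$$1-\frac{(\log n)/8+\log2}{\log(n-1)}\ge\frac12 .$$

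*Identification error.* Take $\theta=1/(4s)$. Compare the model with $\lambda=\mathbf 1_{\mathcal A}$ and $\Sigma_e=I_n$ to the model with $\lambda=\mathbf 1_{\mathcal A}-\theta\iota_2$ and
$$\Sigma_e=I_n+\theta(\iota_2\mathbf 1_{\mathcal A}'+\mathbf 1_{\mathcal A}\iota_2')-\theta^2\iota_2\iota_2' .$$
The symmetric perturbation of $I_n$ has absolute row sums at most $\theta(s+1)\le1/2$. Hence $\Sigma_e$ is positive definite and the second model lies in $\mathcal P$. The two models have the same $\Sigma$, so the data have the same distribution. Under one of them, the error is at least $\theta/2=1/(8s)$ with probability at least $1/2$.

The larger of the two error bounds is at least $\min\{\zeta,1\}/16$. ∎

**Proof of Theorem 4.** Note that $s/n\to0$. Stack the data as $X=F\Lambda^{*\prime}+e$, a $T\times n$ matrix. Let $U$ contain its two leading left singular vectors, so that $\Lambda^0$ and $X'U$ have the same span. Let $P_F$ be the projection onto the columns of $F$.

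*Step 1: a convenient basis.* The second singular value of $F\Lambda^{*\prime}$ is of order $\sqrt{sT}$, whereas $\|e\|=O_p(\sqrt n)=o_p(\sqrt{sT})$. By Weyl's inequality, the second singular value $\sigma_2(X)$ is also of order $\sqrt{sT}$. Since $(I-P_F)X=(I-P_F)e$,
$$\|(I-P_F)U\|\le\|e\|/\sigma_2(X)=o_p(1).$$
It follows that $\|(F'U)^{-1}\|=O_p(T^{-1/2})$. The matrix $B=X'U(F'U)^{-1}$ has the same span as $\Lambda^0$, and
$$B=\Lambda^*+G+E,\qquad G=e'F(F'F)^{-1},\qquad E=e'(I-P_F)U(F'U)^{-1}.$$
Given $F$, the rows of $G$ are independent $N(0,(F'F)^{-1})$. Moreover, $\|G\|=O_p(\sqrt{n/T})$ and $\|E\|=o_p(\sqrt{n/T})$.

In particular, $\|B-\Lambda^*\|=o_p(\sqrt s)$. Hence $\Gamma_n=B'B/s\to_pI_2$, and the angle between $Bu$ and $\Lambda^*u$ is $o_p(1)$ uniformly in $u\ne0$. As $\Lambda^*/\sqrt s$ is an isometry, it suffices to locate the local minima in the coordinates $u$.

*Step 2: the limiting criterion.* Let $f_n(u)=\sqrt T\|Bu\|_1/n$. For fixed $u$, we have $\|Eu\|_1\le\sqrt n\|Eu\|_2=o_p(n/\sqrt T)$. The entries of $Gu$ in $\mathcal A_1\cup\mathcal A_2$ have ℓ₁-norm $O_p(s/\sqrt T)=o_p(n/\sqrt T)$. The law of large numbers, applied to the remaining entries conditionally on $F$, gives
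$$f_n(u)\to_pf(u)=\alpha\|u\|_1+\sqrt{2/\pi}\,(u'\Sigma_F^{-1}u)^{1/2}.$$
Finite convex functions that converge pointwise in probability do so uniformly on compact sets (Pollard 1991). By the subsequence characterization of convergence in probability, we may assume that this uniform convergence and $\Gamma_n\to I_2$ hold almost surely.

The criterion is proportional to $f_n(u)/(u'\Gamma_nu)^{1/2}$. At $u=(\cos\theta,\sin\theta)'$, this ratio converges uniformly to
$$\phi(\theta)=\alpha(|\cos\theta|+|\sin\theta|)+\sqrt{\frac2\pi}\Big(\frac{1-\psi\sin2\theta}{1-\psi^2}\Big)^{1/2}.$$
The one-sided derivatives at zero are $\phi'(0\pm)=\pm\alpha-\alpha^*$. The function $\phi$ is invariant under $\theta\mapsto\pi/2-\theta$ and $\theta\mapsto\theta+\pi$, so the four coordinate directions behave alike.

If $\alpha>\alpha^*$, then $0$ is a strict local minimum of $\phi$. Uniform convergence proves (a).

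*Step 3: limits of local minima.* Let $u_n$ be a local minimum, scaled so that $u_n'\Gamma_nu_n=1$. Its directional derivatives satisfy $f_n'(u_n;d)\ge f_n(u_n)\,u_n'\Gamma_nd$ for every $d$. By convexity,
$$f_n(z)\ge f_n(u_n)+f_n'(u_n;z-u_n)\ge f_n(u_n)\,u_n'\Gamma_nz\qquad\text{for all }z .$$
Any limit point $(\cos\theta,\sin\theta)'$ of the $u_n$ therefore satisfies $\phi(\vartheta)\ge\phi(\theta)\cos(\vartheta-\theta)$ for all $\vartheta$. This implies
$$\phi'(\theta-)\le0\le\phi'(\theta+).\tag{10}$$
If $\alpha<\alpha^*$, both one-sided derivatives are negative throughout a neighborhood of $0$. Thus (10) fails there, which proves (b). If $\alpha=0$, then $\phi$ is smooth and (10) forces $\cos2\theta=0$, which proves (c). ∎

### A.2 Auxiliary Lemmata

**Lemma 1.** *Suppose Assumptions 1–3 hold and $\tau\le1/2$. Let $v\in\mathcal U$ with $\epsilon=\|v\|_\infty\le1/2$. Put $y=S_\tau(\hat\lambda+\hat v)$, $y^0=S_\tau(\hat\lambda)$ and $Z=\|y^{\mathcal A^c}\|_1-\beta(v)$. Then:*

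*(i) $|y_i-y_i^0|\le3\epsilon$ and $|y_i^0-\lambda_i|\le2\tau+\eta_i$ for all $i$, and $|y_i^0|\le d_i$ for $i\notin\mathcal A$;*

*(ii) $Z\ge\gamma\epsilon-4D$;*

*(iii) $\|y\|_1-\|y^0\|_1\ge Z-2N\epsilon-2D$;*

*(iv) $(\|y\|_2^2-\|y^0\|_2^2)_+\le12N\epsilon+12s\epsilon^2+3D+3\epsilon Z$.*

*Proof.* Write $x=\hat\lambda+\hat v$, $t=\tau\|x\|_\infty$ and $t_0=\tau\|\hat\lambda\|_\infty$. Assumption 3 gives
$$\tfrac12\le\|\hat\lambda\|_\infty\le2,\qquad \|\hat v\|_\infty\le2\epsilon,\qquad \|x\|_\infty\le3 .$$
Hence $\tau/2\le t_0\le2\tau$, $t\le3\tau$ and $|t-t_0|\le2\tau\epsilon\le\epsilon$.

(i) Soft-thresholding is 1-Lipschitz in its argument and in its threshold. Thus $|y_i-y_i^0|\le|\hat v_i|+|t-t_0|\le3\epsilon$. The other two claims follow from $|y_i^0-\hat\lambda_i|\le t_0$ and $|y_i^0|=(|\hat\lambda_i|-t_0)_+$.

(ii) For $i\notin\mathcal A$ we have $|\lambda_i|+\eta_i\le d_i+\tau/2$. Therefore
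$$|y_i|\ge|x_i|-t\ge|v_i|-2(|\lambda_i|+\eta_i)-3\tau\ge|v_i|-2d_i-4\tau .$$
Sum over the $m$ indices in $\mathcal A^c$ with the largest $|v_i|$, or over all of $\mathcal A^c$ if it has fewer elements. This gives $\|y^{\mathcal A^c}\|_1\ge\|v^{\mathcal A^c}\|_{(m)}-4D$. Now apply Assumption 2.

(iii) Let $i\in\mathcal A$ and $\sigma_i=\operatorname{sgn}(\lambda_i)$. The function $a\mapsto(|a|-t_0)_+-(a-t_0)$ is 2-Lipschitz and vanishes for $a\ge t_0$. At $a=\sigma_i\hat\lambda_i\ge|\lambda_i|-\eta_i$, it is therefore at most $2(t_0-a)_+\le2d_i$. This says that $\sigma_i\hat\lambda_i-t_0\ge|y_i^0|-2d_i$. Consequently
$$|y_i|\ge\sigma_ix_i-t\ge|y_i^0|-2d_i+\sigma_iv_i-\eta_i\epsilon-2\tau\epsilon .$$
Sum over $\mathcal A$, and use $\sum_{i\notin\mathcal A}|y_i^0|\le\sum_{i\notin\mathcal A}d_i$ for the remaining entries.

(iv) The number $|y_i|$ is the distance from $x_i$ to $[-t,t]$, and $\hat\lambda_i-y_i^0$ lies in $[-t_0,t_0]$. Hence $|y_i|\le|y_i^0+\hat v_i|+|t-t_0|$. Squaring, and using $|y_i^0|\le2$,
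$$y_i^2-(y_i^0)^2\le2y_i^0\hat v_i+8\tau\epsilon+9\epsilon^2 .$$
By (i),
$$y_i^0\hat v_i=\lambda_iv_i+(y_i^0-\lambda_i)v_i+y_i^0(\hat v_i-v_i)\le\lambda_iv_i+(2\tau+3\eta_i)\epsilon .$$
Since $\sum_{i\in\mathcal A}\lambda_iv_i=0$, we obtain
$$\sum_{i\in\mathcal A}\big(y_i^2-(y_i^0)^2\big)\le12N\epsilon+9s\epsilon^2 .$$
For $i\notin\mathcal A$, part (i) and $|y_i|\le3$ give $y_i^2\le|y_i|(d_i+3\epsilon)\le3d_i+3\epsilon|y_i|$. Altogether,
$$\|y\|_2^2-\|y^0\|_2^2\le12N\epsilon+9s\epsilon^2+3D+3\epsilon\|y^{\mathcal A^c}\|_1 .$$
The right side is nonnegative, and $\|y^{\mathcal A^c}\|_1=Z+\beta(v)\le Z+s\epsilon$. ∎

The last lemma translates the conditions of Freyaldenhoven (2023) into ours.

**Lemma 2.** *Let $r$ be fixed, let the loadings be bounded, and let the eigenvalues of $\Lambda^{*\prime}\Lambda^*/n$ be bounded away from zero. Suppose Assumption 1 holds with $\kappa s\asymp n$, and $\|\lambda^{\mathcal A^c}\|_1=O(\sqrt n)$.*

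*(a) Suppose $\|v^{\mathcal A^c}\|_1-\beta(v)\ge g_n$ for all $v\in\mathcal V$ with $v\perp\lambda$ and $\|v\|_2^2=n$, where $g_n/\sqrt n\to\infty$. Then, for large $n$, Assumption 2 holds with $m=n$ and $\gamma\asymp g_n$.*

*(b) Suppose the entries of $\Lambda^0-\Lambda^*H$ are uniformly $O_p(n^{-1/2})$ and $\|H^{-1}\|=O_p(1)$. Then Assumption 3 holds with probability tending to one, with $\max_i\eta_i=O_p(n^{-1/2})$.*

*Proof.* For $x=\Lambda^*u$, the quantities $\|u\|_2$, $\|x\|_2/\sqrt n$ and $\|x\|_\infty$ agree up to constant factors. Part (b) follows by setting $\hat x=\Lambda^0H^{-1}u$.

For part (a), write $\Phi(v)=\|v^{\mathcal A^c}\|_1-\beta(v)$. Take $v\in\mathcal U$ with $\|v\|_\infty=1$, and let $\theta=\lambda'v/\|\lambda\|_2^2$. Then $|\theta|\le\|\lambda^{\mathcal A^c}\|_1/(\kappa s)=O(n^{-1/2})$. The vector $v-\theta\lambda$ is orthogonal to $\lambda$ and has sup-norm $1+o(1)$. By homogeneity, $\Phi(v-\theta\lambda)\ge cg_n$ for a constant $c>0$. Since $\Phi$ is 1-Lipschitz in the ℓ₁-norm,
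$$\Phi(v)\ge cg_n-|\theta|\,\|\lambda\|_1=cg_n-O(\sqrt n),$$
uniformly in $v$. Finally, $g_n\le n=O(s)$, so reducing the constant ensures $\gamma\le s$. ∎
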